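# Bandits on implicit metric spaces: a short analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Taxonomy MAB problem, the arms of a stochastic multi-armed bandit are the leaves of a known tree, and the algorithm is not told how much the payoffs vary within a subtree. Slivkins (2011) introduced the algorithm `TaxonomyZoom` for this problem and bounded its regret in terms of the zooming dimension. We give a short proof of this bound that never counts the nodes activated by the algorithm. One inequality, valid for all nodes at all times, lets us charge regret directly to the subtrees in the definition of the zooming dimension. The proof uses only the original hypotheses, and it removes the degree of the tree from the bound. One numerical constant in the algorithm has to be corrected: we show that with the published value, regret can be linear.

## 1 Introduction

A multi-armed bandit (MAB) algorithm repeatedly picks an arm and collects a random payoff, and its *regret* measures how far it falls behind the best arm. When there are too many arms to try each one, low regret requires that some arms carry information about others. In the *Lipschitz MAB problem* [1, 9, 10, 3] this information is a known metric that bounds the differences between expected payoffs. The zooming algorithm [10] then has regret $\tilde O(T^{1-1/(2+d)})$, where the *zooming dimension* $d$ describes how hard it is to cover the near-optimal arms.

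Slivkins [12] asked whether a tree on the arms, with no distances attached, can replace the metric. His algorithm `TaxonomyZoom` partitions the arms into subtrees, and splits a subtree once the samples show that its payoffs vary too much. His main theorem [12, Theorem 2.3] gives the same rate, provided that this variation can be detected by random sampling in the subtrees that contain an optimal arm.

The closest later work is by Bull [4], who extends the algorithm to infinite trees and products of trees. Bull reports a gap in the argument of [12], and repairs it by imposing a detectability condition on a larger collection of subtrees.[^1] Related algorithms have been developed for contract design [7] and for optimization under unknown smoothness [6], and trees with known similarity scales are studied in [5]. See [13, Chapter 4] for a survey.

We give a simpler proof of the main theorem of [12], under its original hypotheses. We keep the first two steps of that paper, which follow [2, 10]: the estimates concentrate, and the largest index is at least the optimal payoff. The rest of the analysis in [12] is a counting argument. It sorts the split nodes by width and the selected nodes by sub-optimality. It counts the former through an auxiliary forest, and the latter by assigning them to families of split nodes.

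We replace this counting with one observation. A selected subtree is nearly optimal and has not yet been split, so none of its well-sampled descendants can be far from optimal. Hence the usual bound on the sub-optimality of a *selected* node, in terms of its confidence radius, extends to *every* node (Lemma 4.4). Applied to the subtrees that cover the arms at a given level of sub-optimality, this shows at once that they are never split and that they are rarely played. A geometric sum finishes the proof.

Our statement departs from [12] in one respect. The index there contains a coefficient $1+2k$, and we use $1+4k$. A correction is unavoidable, because the theorem is false with the published coefficient (Section 5). The algorithm is otherwise unchanged.

### 1.1 Preliminaries

We use the model of [12]. An instance $\mathcal I=(X,\mathcal T,\mu)$ consists of a finite set $X$ of arms, a known rooted tree $\mathcal T$ with leaf set $X$, and an unknown function $\mu:X\to[0,1]$. Without loss of generality, every internal node has at least two children.[^2] The horizon $T_{\rm hor}\ge2$ is known. In round $t$ the algorithm plays an arm $x_t$ and receives an independent draw from that arm's payoff distribution, which takes values in $[0,1]$ and has mean $\mu(x_t)$. With $\mu^*=\max_x\mu(x)$ and $\Delta(x)=\mu^*-\mu(x)$, the regret is

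$$R(T)=\mathbb E\Big[\sum_{t=1}^T\Delta(x_t)\Big].\tag{1}$$

Write $\mathcal T(v)$ for the subtree rooted at $v$, and $X(v)$ for its leaves. Its *width* is $\mathtt W(v)=\max_{x,y\in X(v)}|\mu(x)-\mu(y)|$.

**Definition 1.1** (zooming dimension [10, 12]). For $c>0$, $\mathtt{ZoomDim}(\mathcal I,c)$ is the least $d\ge0$ such that, for every $\delta\in(0,1]$, the set $X_\delta=\{x: 0<\Delta(x)\le\delta\}$ can be covered by at most $c\,\delta^{-d}$ subtrees of width at most $\delta/8$.[^3]

We use two outside results.

- *Hoeffding's inequality* [8]: an average of $n$ i.i.d. variables in $[0,1]$ differs from its mean by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$.
- *The Chernoff bound* [11, Theorem 4.5]: a binomial variable with mean $m$ is less than $m/2$ with probability at most $e^{-m/8}$.

Logarithms are natural.

## 2 Statement of results

The guarantee stated in [12] has the following form, for all $c>0$ and $T\le T_{\rm hor}$:

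$$R(T)\le O(c\,K_{\mathcal I}\log T_{\rm hor})^{1/(2+d)}\;T^{1-1/(2+d)},\qquad d=\mathtt{ZoomDim}(\mathcal I,c).\tag{2}$$

The factor $K_{\mathcal I}$ depends on how easily widths can be detected. A *random sample* from $\mathcal T(v)$ is the leaf reached by walking down from $v$, moving to a uniformly random child at each step. Let $\mathcal P(u|v)$ be the probability that this walk visits $u$. Extend $\mu$ and $\Delta$ to all nodes by

$$\mu(v)=\sum_{x\in X(v)}\mathcal P(x|v)\,\mu(x),\qquad \Delta(v)=\mu^*-\mu(v).$$

**Definition 2.1** (quality [12]). $\mathtt{quality}(\mathcal I)$ is the largest $q$ such that every subtree $\mathcal T(v)$ containing an optimal arm has nodes $u,u'$ with

$$\mathcal P(u|v)\ge q,\qquad \mathcal P(u'|v)\ge q,\qquad \mu(u)-\mu(u')\ge\tfrac12\mathtt W(v).\tag{3}$$

We call $u,u'$ *witnesses* for $v$.

Given a lower bound $q$ on the quality, Theorem 2.3 of [12] asserts (2) with $K_{\mathcal I}=\frac{\mathtt{deg}}q\log|X|$, where $\mathtt{deg}$ is the degree of $\mathcal T$. We prove the following.

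**Theorem 2.2** (Main result). *Let $0<q\le\mathtt{quality}(\mathcal I)$. For all $c>0$, $d\ge\mathtt{ZoomDim}(\mathcal I,c)$ and $T\le T_{\rm hor}$, the algorithm $\mathtt{TaxonomyZoom}(T_{\rm hor},q)$ of Section 3 satisfies*

$$R(T)\le\Big(2^{19}\,\frac cq\,\log(T_{\rm hor}|X|)\Big)^{1/(2+d)}\;T^{1-1/(2+d)}.\tag{4}$$

**Discussion.** For $|X|\ge2$ we have $\log(T_{\rm hor}|X|)\le3\log|X|\log T_{\rm hor}$. So (4) gives (2) with $K_{\mathcal I}=\frac1q\log|X|$ and an absolute constant, which implies the bound of [12]. The factor $\mathtt{deg}$ arises there from counting the children of split nodes, which we never do. We have not optimized the constant.

## 3 Main algorithm

We recall the algorithm of [12]. In each round it *selects* a node and plays a random sample from that node's subtree. The nodes on the path from the selected node to the played arm, including both ends, are *hit* in this round.

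For $t\le T_{\rm hor}+1$, let $n_t(v)$ count the hits of $v$ before round $t$. Let $\mu_t(v)$ be the average payoff in those rounds, or $0$ if there are none. Set

$$\Lambda=\log(T_{\rm hor}|X|),\qquad k=4\sqrt{2/q},\qquad \mathtt{rad}_t(v)=\sqrt{\frac{8\Lambda}{2+n_t(v)}}.$$

We will often use the resulting identity

$$\big(k\,\mathtt{rad}_t(v)\big)^2=\frac{256\,\Lambda}{q\,(2+n_t(v))}.\tag{5}$$

The *index* of $v$, with the corrected coefficient, is

$$I_t(v)=\mu_t(v)+(1+4k)\,\mathtt{rad}_t(v).\tag{6}$$

The *width estimate* is $\mathtt W_t(v)=\max(0,\,U_t(v)-L_t(v))$, where

$$U_t(v)=\max_{u\in\mathcal T(v),\,s\le t}\big(\mu_s(u)-\mathtt{rad}_s(u)\big),\qquad L_t(v)=\min_{u\in\mathcal T(v),\,s\le t}\big(\mu_s(u)+\mathtt{rad}_s(u)\big).$$

The algorithm keeps a set of *active* nodes, at first just the root. Round $t$ has three steps.

- **(S1)** While some active internal node $v$ has $\mathtt W_t(v)\ge k\,\mathtt{rad}_t(v)$, *split* it: replace it in the active set by its children.
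- **(S2)** Select any active node of largest index.
- **(S3)** Play a random sample from its subtree.

The active subtrees always partition $X$. No node strictly below $v$ can be active before $v$ is split, which gives the following fact for every node $v$.

> **(H)** As long as $v$ has not been split, every round that plays an arm of $X(v)$ hits $v$.

## 4 Analysis: proof of Theorem 2.2

We may assume that some arm is sub-optimal. Then $|X|\ge2$, so $\Lambda\ge1$. Also $X_1\ne\emptyset$, so $c\ge1$. The two witnesses for the root are distinct, so one of them lies strictly below it. Hence $q\le\frac12$ and $k\ge8$.

As in [10, 12], we first isolate the randomness.

**Definition 4.1.** An execution is *clean* if the following hold for all nodes $v$ and all $t\le T_{\rm hor}+1$.

- **(P1)** $|\mu_t(v)-\mu(v)|\le\mathtt{rad}_t(v)$.
- **(P2)** If $k\,\mathtt{rad}_t(v)\le1$ and $\mathcal P(u|v)\ge q$, then $\mathtt{rad}_t(u)\le\sqrt{2/\mathcal P(u|v)}\;\mathtt{rad}_t(v)\le\frac k4\,\mathtt{rad}_t(v)$.

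**Lemma 4.2.** *The probability that the execution is not clean is at most $T_{\rm hor}^{-4}$.*

*Proof.* Fix $v$. Once the walk is at $v$, its remaining steps and the payoff use fresh randomness. So the (arm, payoff) pairs at successive hits of $v$, continued by independent draws after the last hit, form an i.i.d. sequence of random samples from $\mathcal T(v)$ with their payoffs.

Consider the first $n$ terms, for each possible value $n$ of $n_t(v)$. If $n=0$ the radius exceeds $1$ and there is nothing to prove. Let $1\le n\le T_{\rm hor}$.

By Hoeffding's inequality, (P1) fails for this $n$ with probability at most $2e^{-16\Lambda n/(2+n)}\le2e^{-5\Lambda}$.

For (P2), fix $u$ with $p=\mathcal P(u|v)\ge q$. By (5), the premise of (P2) gives $q(2+n)\ge256\Lambda$, so $pn\ge40\Lambda$. By the Chernoff bound, at least $pn/2$ of the $n$ arms lie in $X(u)$, except with probability $e^{-5\Lambda}$. Each of these is a hit of $u$. Thus $2+n_t(u)\ge\frac p2(2+n)$, which is the conclusion of (P2).

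There are fewer than $2|X|$ nodes. A union bound over $v$, $n$ and $u$ gives failure probability at most $2|X|\,T_{\rm hor}\,(2+2|X|)\,e^{-5\Lambda}\le T_{\rm hor}^{-4}$. $\square$

In a clean execution, (P1) gives $\mathtt W_t(v)\le\mathtt W(v)$ for all $v$. In particular, leaves have width estimate $0$. So after step (S1) of round $t$, every active node $v$ has $\mathtt W_t(v)<k\,\mathtt{rad}_t(v)$. For $u,u'\in\mathcal T(v)$, (P1) also gives $U_t(v)\ge\mu(u)-2\,\mathtt{rad}_t(u)$ and $L_t(v)\le\mu(u')+2\,\mathtt{rad}_t(u')$. Therefore every such active node satisfies

$$\mu(u)-\mu(u')\le k\,\mathtt{rad}_t(v)+2\,\mathtt{rad}_t(u)+2\,\mathtt{rad}_t(u')\qquad\text{for all }u,u'\in\mathcal T(v).\tag{7}$$

We apply (7) twice. The first application is the argument of [12, Lemma 4.3], with the constants corrected.

**Lemma 4.3.** *In a clean execution, the node selected in each round has index at least $\mu^*$.*

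*Proof.* After step (S1) of round $t$, some active node $v$ has an optimal arm in its subtree. We claim that $\mathtt W(v)\le4k\,\mathtt{rad}_t(v)$. This is trivial if $k\,\mathtt{rad}_t(v)>1$. Otherwise, apply (7) and (P2) to witnesses $u,u'$ for $v$:

$$\tfrac12\mathtt W(v)\le\mu(u)-\mu(u')\le2k\,\mathtt{rad}_t(v).$$

By the claim and (P1), $I_t(v)\ge\mu(v)+\mathtt W(v)\ge\mu^*$. The index of the selected node is at least as large. $\square$

The second application is the new step. It covers all nodes, including those that are never active.

**Lemma 4.4.** *In a clean execution, $\Delta(u)\le6k\,\mathtt{rad}_t(u)$ for every node $u$ and every $t\le T_{\rm hor}+1$.*

*Proof.* Suppose first that $u$ is hit in round $t$, and let $v$ be the selected node. Since $v$ has not been split, (H) shows that each earlier hit of $u$ was a hit of $v$. So $\mathtt{rad}_t(v)\le\mathtt{rad}_t(u)$. Now use Lemma 4.3, then (P1), then (7) for the pair $v,u$:

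$$\mu^*\le I_t(v)\le\mu(v)+(4k+2)\,\mathtt{rad}_t(v)\le\mu(u)+(5k+6)\,\mathtt{rad}_t(u).$$

Since $k\ge8$, the quantity $\big(\Delta(u)/(k\,\mathtt{rad}_t(u))\big)^2$ is at most $5.75^2<35$ just before each hit of $u$. By (5), it starts below $1$, grows by less than $1$ with each hit, and does not change otherwise. So it never exceeds $36$. $\square$

**Corollary 4.5.** *Suppose $\mathtt W(u)\le\delta/8$ and some $x\in X(u)$ has $\Delta(x)>7\delta/8$, where $\delta>0$. In a clean execution, the arms of $X(u)$ are played at most $2^{14}\Lambda/(q\delta^2)$ times in total.*

*Proof.* We have $\Delta(u)\ge\Delta(x)-\mathtt W(u)>6\delta/8$. By Lemma 4.4, at all times

$$k\,\mathtt{rad}_t(u)>\delta/8\ge\mathtt W(u)\ge\mathtt W_t(u).$$

So $u$ is never split, and by (H) every play in $X(u)$ is a hit of $u$. The first inequality and (5) give $n_t(u)\le2^{14}\Lambda/(q\delta^2)$ for all $t$. $\square$

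**Proof of Theorem 2.2.** Let $A=2^{14}c\Lambda/q\ge1$, $\beta=2+d$, and $\delta_i=(7/8)^i$ for $i\ge0$. By Definition 1.1, the arms with $\delta_{i+1}<\Delta(x)\le\delta_i$ are covered by at most $c\,\delta_i^{-d}$ subtrees of width at most $\delta_i/8$. Discard the subtrees that contain no such arm, and apply Corollary 4.5 to the others. In a clean execution, these arms are played at most $A\delta_i^{-\beta}$ times.

For $\epsilon\in(0,1]$, let $M(\epsilon)$ be the number of rounds $t\le T$ with $\Delta(x_t)>\epsilon$. In a clean execution,

$$M(\epsilon)\le\sum_{i:\,\delta_i>\epsilon}A\delta_i^{-\beta}\le A\epsilon^{-\beta}\sum_{j\ge0}(7/8)^{2j}\le5A\epsilon^{-\beta}.$$

By Lemma 4.2, the other executions add at most $1\le A\epsilon^{-\beta}$ to $\mathbb E[M(\epsilon)]$. Hence

$$R(T)=\int_0^1\mathbb E[M(\epsilon)]\,d\epsilon\le\int_0^\infty\min\big(T,\,6A\epsilon^{-\beta}\big)\,d\epsilon=\frac{\beta}{\beta-1}\,(6A)^{1/\beta}\,T^{1-1/\beta}.$$

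Since $(\frac\beta{\beta-1})^\beta\le4$ for $\beta\ge2$, this is at most $(24A)^{1/\beta}T^{1-1/\beta}$, which gives (4). $\square$

## 5 Calibrating the index

This section justifies the change in (6) and is not needed for Theorem 2.2. Call the algorithm with index $\mu_t(v)+(1+2k)\,\mathtt{rad}_t(v)$ the *published version*.

The proof of [12, Lemma 4.3] deduces $\mathtt W_t\ge k\,\mathtt{rad}_t$ from $\mathtt W\ge2k\,\mathtt{rad}_t$ and $\mathtt W_t\ge\mathtt W/4$, but these give only half as much. The loss matters: the algorithm can abandon the subtree of the optimal arm just before it would have split it. Below we use (H), Lemma 4.2 and (7), none of which depends on the index.

**Proposition 5.1.** *There is an instance with $2000$ arms and quality at least $q=10^{-3}$ on which the published version has $R(T)\ge T/40$, for all $T_{\rm hor}\ge4$ and $T\le T_{\rm hor}$.*

With $c=|X|$ the zooming dimension is $0$, so (2) would give regret $O(\sqrt{T\log T})$ at $T=T_{\rm hor}$. Thus (2) fails for the published version.

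*Proof.* Let $D=1000$, and let all payoffs be deterministic. The tree is as follows.

- The root has two children: a leaf $y$ with payoff $0.95$, and a node $v$.
- The node $v$ has $D$ children: a leaf $z$ with payoff $\frac12$, a node $w$, and $D-2$ leaves with payoff $0$.
- The node $w$ has $D$ children: a leaf $x^*$ with payoff $1$, and $D-1$ leaves with payoff $0$.

Then $\mu(v),\mu(w)\le0.001$. The pair $y,v$ witnesses the root. The leaves $z$ and $x^*$, each paired with a sibling of payoff $0$, witness $v$ and $w$ respectively. So the quality is at least $q=1/D$.

We first show that in a clean execution, $v$ is not hit in any round with $k\,\mathtt{rad}_t(v)\le0.46$. Such a hit would require selecting the root or $v$.

- If the root is selected, its radius is at most that of $v$, by (H). Then (7) and (P2) give $\mu(y)-\mu(v)\le0.92$, which is false.
- If $v$ is selected, then $y$ is also active, with index at least $0.95$. But the index of $v$ is at most $\mu(v)+(2+2k)\,\mathtt{rad}_t(v)<0.93$, since $k>178$.

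By (5), at all times $2+n_t(v)\le1+256\Lambda D/0.46^2\le1250\Lambda D$. Hence $k\,\mathtt{rad}_t(v)>0.45$.

Now consider the first $\lfloor1250\Lambda D\rfloor$ terms of the i.i.d. sequence for $v$ from the proof of Lemma 4.2. In expectation, $z$ occurs at most $1250\Lambda$ times among them, and $x^*$ at most $1.25\Lambda$ times. Let $E$ be the event that the execution is clean and these two counts are at most $3000\Lambda$ and $20\Lambda$, respectively. By Markov's inequality,

$$\Pr[E]\ge1-\tfrac1{256}-\tfrac5{12}-\tfrac1{16}>\tfrac12.$$

On $E$, as long as $v$ has not been split, (H) gives $\mathtt{rad}_t(z)>0.05$ and $\mathtt{rad}_t(x^*)>0.55$. All other nodes of $\mathcal T(v)$ have mean at most $0.001$. So $U_t(v)\le0.45$. As $L_t(v)\ge0$, we get $\mathtt W_t(v)\le0.45<k\,\mathtt{rad}_t(v)$.

Thus on $E$ the node $v$ is never split. The selected node $v_t$ is then always the root, $y$ or $v$, and each of these has $\Delta\ge0.05$. Therefore $R(T)=\mathbb E\big[\sum_{t\le T}\Delta(v_t)\big]\ge T/40$. $\square$

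The published version does work if it is given a more conservative parameter.

**Proposition 5.2.** *The published version satisfies (4) whenever $0<q\le Q^3/4$, where $Q=\mathtt{quality}(\mathcal I)$.*

*Proof.* Only Lemma 4.3 uses a lower bound on the index. It suffices to show $\Delta(v)\le2k\,\mathtt{rad}_t(v)$ for the node $v$ in that proof, and we may assume $k\,\mathtt{rad}_t(v)\le1$. Take witnesses $u,u'$ of probability at least $Q$. By (7) and (P2),

$$\mathtt W(v)\le2k\big(1+\sqrt{q/Q}\big)\,\mathtt{rad}_t(v)\le2k\,(1+Q/2)\,\mathtt{rad}_t(v).$$

The smallest expected payoff in $X(v)$ is $\mu^*-\mathtt W(v)$. The mean $\mu(u)$ exceeds it by at least $\mathtt W(v)/2$, so $\mu(v)$ exceeds it by at least $Q\,\mathtt W(v)/2$. Hence $\Delta(v)\le(1-Q/2)\,\mathtt W(v)\le2k\,\mathtt{rad}_t(v)$. $\square$

## 6 Conclusions

The splitting rule of `TaxonomyZoom` serves two purposes in our proof. On the path to an optimal arm it makes the index optimistic, as in [12]. Everywhere in the tree it passes the near-optimality of a selected node down to the nodes that are hit. The second use needs no assumption on quality, and it is what makes counting unnecessary.

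This step has two precedents. Slivkins [12, Lemma 4.4(a,b)] bounds the sub-optimality of selected nodes by their radius, and that of split nodes by their width. Bubeck et al. [3] bound the total number of visits to a sub-optimal subtree when bounds on the widths are known in advance. It would be interesting to know whether the argument given here extends to the products of trees in [4], with quality assumed only for boxes that contain an optimal arm.

## Footnotes

[^1]: See [4, Section 3.3, condition (iv)]. Our comparison is with the algorithm and hypotheses in that article. Its proofs appear in a separate supplement, which we have not consulted.

[^2]: Chains of single-child nodes can be contracted. The nodes of a chain have the same leaves, and the same statistics until the top one is split, at which point step (S1) runs through the whole chain. So contraction changes neither the arms played nor the parameters in the theorem.

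[^3]: In [12] the covering property is required for all $\delta>0$, and Section 4 there also includes the optimal arms in $X_\delta$. Both conventions only strengthen the hypothesis, so Theorem 2.2 covers them.
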